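\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\pt{\tilde p}
\def\ph{\hat p}
\def\pb{\bar p}
\def\ub{\bar u}
\def\al{\alpha}
\def\ab{\bar\alpha}
\def\P{\mathcal P}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\one{\mathbf 1}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\def\done{\hfill$\Box$}

\begin{document}
\title{Bayesian Estimation of Multinomial Cell Probabilities with Unlimited Overlapping Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
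We study Dirichlet Bayes estimators of multinomial probabilities under the entropy loss when a fixed direct sample is supplemented by $M$ observations aggregated in several overlapping ways. For every design and every Dirichlet prior, we determine whether the maximum risk stays bounded, grows like $\log\log M$, or grows like $\log M$. For a two-way table with both margins sampled, the usual Jeffreys prior lies exactly at the threshold, and its maximum risk diverges. In contrast, if the prior parameters are large and the direct sample size exceeds their sum by a fixed proportion, then every collection of aggregated observations, of any size, lowers the risk at every parameter value.

\par\vspace{4mm}
{\it Key words and phrases:\ Dirichlet prior, dominance, entropy loss, partially classified data, supplemental margins.}
\end{abstract}

\section{Introduction}
Tables of counts often come with supplementary observations that are only partly classified. Bayesian methods for such data were developed by Albert (1985), Dickey, Jiang and Kadane (1987), and Gibbons and Greenberg (1994).

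Their effect on the frequentist risk has been examined more recently. Hamura (2022a) took a two-way table with at least four columns, the Jeffreys prior $\Dir(1/2,\dots,1/2)$, and a second sample classified by rows. He proved that using the second sample lowers the entropy risk everywhere if either sample is large enough. Fan et al.\ (2023) gave a version for Dirichlet priors with mass at least $2$ in each block of a partition. Hamura (2021, 2022b) treated Poisson and hypergeometric models, and Sheena (2019) found that a coarse sample can harm the maximum likelihood estimator when the direct sample is small. These results concern a single partition or nested partitions, for which the estimators are explicit.

Hamura's theorem says in particular that enough row data always help. We ask what unlimited aggregated data do when the partitions overlap. With row data and column data together, the conclusion is reversed: for every table and every direct sample size, the maximum risk under the same prior tends to infinity. Theorems \ref{thm:rate} and \ref{thm:tables} give the exact criterion and rate of divergence for all designs and all Dirichlet priors. Theorem \ref{thm:dom} then recovers dominance for priors with large parameters, uniformly in the design and in the amount of aggregated data, under an asymptotically sharp condition on the direct sample size.

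It is well known that, in a partially identified model, the posterior inherits the conditional prior given the identified parameter (for example, Moon and Schorfheide (2012)). The divergence occurs when this conditional prior is improper at some values. The index that detects this comes from the usual integrability condition for products of powers of linear forms (compare Teitler (2008)), and our use of a matroid polytope follows the theory of Brascamp--Lieb inequalities (Barthe (1998)). The risk decomposition used for dominance was suggested by the argument of Hartigan (2004) for a normal mean in a convex set.

\section{Main Results}
\subsection{The problem}
There are $K\ge2$ cells. Let $\Theta$ be the set of positive probability vectors in $\mathbb R^K$ and $\bar\Theta$ its closure. For a vector $v$ and a set $B$ of cells, write $v_B=\sum_{i\in B}v_i$ and $v_\cdot=\sum_iv_i$, and let $v|_B$ be the restriction of $v$ to $B$.

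The direct observations are $X\sim{\rm Multin}(N,p)$. For $l=1,\dots,M$, a partition $\P_l$ of the cells into at least two blocks is given, and we observe a block $B_l\in\P_l$ with $P(B_l=B)=p_B$. All observations are independent. Put
\[
m_B=\#\{l:B\in\P_l\},\qquad Y_B=\#\{l:B_l=B\}\sim{\rm Bin}(m_B,p_B).
\]
For each cell $i$, we have $\sum_{B\ni i}m_B=M$, and the variables $Y_B$ with $B\ni i$ are independent. The loss is $L(d,p)=\sum_ip_i\log(p_i/d_i)$.

\subsection{Bayes estimators}
Take the prior $\Dir(a)$ with $a\in(0,\infty)^K$. Put $\al=X+a$, $A=N+a_\cdot$, and $a_{\min}=\min_ia_i$. The Bayes estimator based on $X$ is $\pt=\al/A$. The one based on all the data is $\ph=\la u\ra$, where $\la\cdot\ra$ is expectation under the density on $\Theta$ proportional to
\[
\prod_iu_i^{\al_i-1}\prod_Bu_B^{Y_B}.
\]
Let $\ph^{\,l}$ be the estimator obtained by omitting $B_l$.

\begin{lem}\label{lem:est}
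The posterior is a mixture of distributions $\Dir(\al+Z)$, where $Z\ge0$ and $Z_\cdot=M$, and
\[
(A+M)\ph_i=\al_i+\sum_{l:\,i\in B_l}\ph^{\,l}_i/\ph^{\,l}_{B_l}.
\]
In particular, $\ph_i\ge\al_i/(A+M)$.
\end{lem}

\subsection{Maximum risk}\label{sub:max}
In this subsection we fix $N$, $a$, and a nonempty set of partitions, called the design. Every $\P_l$ belongs to the design, and each member of the design is used for at least a fixed positive fraction of the $M$ observations. Constants $C,c>0$ may depend on these choices, but not on $M$. We study
\[
R_M=\sup_{p\in\Theta}E_p[L(\ph,p)].
\]
By continuity, the supremum may be taken over $\bar\Theta$.

Let $Wu$ be the vector of the sums $u_B$ over all blocks of the design. The aggregated observations do not distinguish the points of a fiber $\F(p)=\{u\in\bar\Theta:Wu=Wp\}$. For a set $T$ of cells, let
\[
V_T=\{z\in\ker W: z=0\text{ off }T\}.
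\]
Call $T\ne\emptyset$ \emph{facial} if every $z\in\ker W$ that is nonnegative off $T$ belongs to $V_T$. If $p$ has facial support $T$, then all points of $\F(p)$ vanish off $T$. Call a nonempty set $S\subset T$ \emph{erasable in $T$} if some $z\in V_T$ is positive on $S$. This means that, for some $p$ with support $T$, all the mass can be moved from $S$ to $T\setminus S$ without changing $Wp$. For $S\subset T$ and $b\in(0,\infty)^K$, define
\[
\gamma_b(T,S)=\dim(V_T|_S)-\sum_{i\in S}(1-b_i),
\]
and let
\[
\gamma=\min\{\gamma_a(T,S):T\text{ facial},\ S\text{ erasable in }T\},
\]
with $\min\emptyset=\infty$.

For $0\le\eta\le1$, let $\la\cdot\ra_\eta$ denote posterior expectation under the prior $\Dir(a+\eta\one)$.

\begin{lem}\label{lem:conc}
Uniformly in $p\in\bar\Theta$, $\eta$, and $X$,
\[
E_p\big[\la1(|Wu-Wp|>M^{-1/4})\ra_\eta\,\big|\,X\big]\le Ce^{-c\sqrt M}.
\]
\end{lem}

The next lemma bounds integrals over fibers uniformly as the fibers move.

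\begin{lem}\label{lem:int}
Let $V^*$ be a subspace of $\mathbb R^T$, let $v^*\in[0,\infty)^T$, and let $b^*>0$. There are neighborhoods $\mathcal U$ of $v^*$ and $\mathcal V$ of $V^*$ (among subspaces of the same dimension), and a constant $C$, with the following property. Suppose that $b\in(0,b^*]^T$ and $\lambda\in(0,1]$ satisfy
\[
\dim(V^*|_S)-\sum_{i\in S}(1-b_i)\ge\lambda
\]
for all nonempty $S$ on which $v^*$ vanishes. Then, for all $V\in\mathcal V$ and $w\in\mathbb R^T$, the integral of $\prod_iv_i^{b_i-1}$ over the positive points of $\mathcal U\cap(w+V)$ is at most $C\lambda^{-K}$.
\end{lem}

The sign of $\gamma$ decides whether conditional means can collapse. Let $\mu_i(u)=\max\{v_i:v\in\F(u)\}$.

\begin{lem}\label{lem:safe}
Suppose that $\gamma\ge0$. Let $u\sim\Dir(a+x+\eta\one)$, where $x$ is a possible value of $X$ and $0\le\eta\le1$. Then, for every $i$,
\[
E[u_i\mid Wu]\ge c\min(1,\gamma+\eta)^K\mu_i(u),
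\]
where $c$ does not depend on $x$ or $\eta$.
\end{lem}

\begin{lem}\label{lem:collapse}
Let $S$ be erasable in a facial set $T$. There is $p\in\bar\Theta$ with support $T$ for which the following holds. Suppose that $\gamma_b(T,S)\le0$ and that $\gamma_b(T,S')>0$ for all nonempty $S'\subsetneq S$. If $u\sim\Dir(b)$, then for all $i\in S$ and all small $\epsilon>0$,
\[
E[u_i\mid Wu]\le C_b\Big(\int_\epsilon^1t^{\gamma_b(T,S)-1}dt\Big)^{-1}\quad\text{on }\{|Wu-Wp|\le\epsilon\}.
\]
\end{lem}

These lemmas lead to a complete classification.

\begin{thm}\label{thm:rate}
For every $N\ge0$, as $M\to\infty$,
\[
R_M=O(1)\ \text{ if }\gamma>0,\qquad R_M\asymp\log\log M\ \text{ if }\gamma=0,\qquad R_M\asymp\log M\ \text{ if }\gamma<0.
\]
\end{thm}

\begin{thm}\label{thm:tables}
\hfill
\begin{itemize}
\item[\rm(i)] For the row and column partitions of a table with at least two rows and two columns, $\gamma$ has the sign of
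\[
\min_{i\ne i',\,j\ne j'}(a_{i,j}+a_{i',j'})-1.
\]
In particular, $R_M\asymp\log\log M$ under $\Dir(1/2,\dots,1/2)$.
\item[\rm(ii)] For all the $(d-1)$-way margins of a $2^d$ table, $d\ge2$, and $a=s\one$, the index $\gamma$ has the sign of $s-(1-2^{1-d})$.
\item[\rm(iii)] The prior $\Dir(s\one)$ gives bounded $R_M$ for every $K$ and every design if and only if $s\ge1$.
\end{itemize}
\end{thm}

\begin{remark}
The maximum risk of $\pt$ is finite and free of $M$, so $\ph$ fails to dominate $\pt$ for large $M$ whenever $\gamma\le0$. The simplest instance is a $2\times2$ table with prior parameters $1/2$ and a fixed $p\in\Theta$ with $p_{1,2}=p_{2,1}=s/2$ and $p_{1,1}\ne p_{2,2}$. The margins reveal that $u_{1,2}=u_{2,1}=t$, say. If both cells are empty in the direct sample, the density of $t$ behaves like $1/t$ near zero, and the posterior mass moves to $t=0$. Inequality \eqref{eq:low} below shows that the risk at this $p$ is at least $s(1-s)^N\log\log M-O(1)$.
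\end{remark}

\begin{remark}
The prior $\Dir(1/2,\dots,1/2)$ is the Jeffreys prior for $X$, and also for the combined experiment of Hamura (2022a). With overlapping partitions, the Jeffreys prior of the combined experiment generally depends on the sample sizes and is not Dirichlet. Our results do not concern that prior.
\end{remark}

\subsection{Risk comparisons}
We now allow arbitrary $\P_1,\dots,\P_M$, with no condition on their frequencies. Let $\Delta_p=E_p[L(\ph,p)]-E_p[L(\pt,p)]$ and $\phi(s)=s-1-\log s$, and put
\[
\chi_l^2=\sum_{B\in\P_l}\frac{(p_B-\ph^{\,l}_B)^2}{\ph^{\,l}_B},\qquad
\kappa_i=\sum_{l:\,i\in B_l}\frac{\ph_i-\ph^{\,l}_i}{\ph^{\,l}_{B_l}}.
\]

\begin{lem}\label{lem:dec}
We have $-A\Delta_p=E_p[I_1+I_2-I_3]$, where
\[
I_1=\sum_l\chi_l^2,\qquad I_2=A\sum_ip_i\phi(\pt_i/\ph_i),\qquad I_3=\sum_i\kappa_ip_i/\ph_i.
\]
If $a_{\min}\ge2$, then
\begin{equation}\label{eq:kappa}
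\kappa_i=1-\ph_i-(\al_i-1)(\ph_i\la1/u_i\ra-1)\le1,
\end{equation}
and $\Delta_p\le K/(N+1)$ for all $p$, $M$, and $\P_1,\dots,\P_M$.
\end{lem}

For larger prior parameters, the aggregated observations always help.

\begin{thm}\label{thm:dom}
For every $K\ge2$ and $\varepsilon\in(0,1)$, there is $a_0$ such that the following hold whenever $a_{\min}\ge a_0$.
\begin{itemize}
\item[\rm(i)] If $N\ge(1+\varepsilon)a_\cdot$, then $\Delta_p<0$ for all $p\in\Theta$, all $M\ge1$, and all $\P_1,\dots,\P_M$.
\item[\rm(ii)] If $N\le(1-\varepsilon)a_\cdot$, then $\Delta_p>0$ for $p=a/a_\cdot$, $M=1$, and every $\P_1$.
\end{itemize}
\end{thm}

\begin{remark}
By Theorem \ref{thm:tables}, some lower bound on $a_{\min}$ is needed in (i), however large $N$ is. Our proof uses compactness and gives no value for $a_0$. We do not know whether the uniform prior has this dominance property for large $N$.
\end{remark}

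\section{Proofs}
We use two standard facts about polyhedra. By Hoffman (1952), there is $C$ such that
\begin{equation}\label{eq:hoff}
{\rm dist}(u,\F(p))\le C|Wu-Wp|\quad\text{for all }u,p\in\bar\Theta.
\end{equation}
By Edmonds (1970), if $r$ is the rank function of a finite family of vectors and $y\ge0$ satisfies $y_S\le r(S)$ for all $S$, then $y$ is a convex combination of indicators of linearly independent subfamilies.

\pf{Lemma \ref{lem:est}}
Let $Z$ be the vector of unobserved cell counts of the aggregated sample. Given $Z$, the posterior is $\Dir(\al+Z)$, so $(A+M)\ph_i=\al_i+\la Z_i\ra$. By Bayes' theorem, the $l$th observation lies in $i\in B_l$ with posterior probability $\ph^{\,l}_i/\ph^{\,l}_{B_l}$. \done

\pf{Lemma \ref{lem:conc}}
Fix $X$ and regard $\Dir(\al+\eta\one)$ as the prior. For $M\ge2$, it gives mass at least $M^{-C}$ to the set
\[
\{(1-1/M)p+v/M:\ v\in\Theta,\ \min\nolimits_iv_i\ge1/(2K)\}.
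\]
On this set the likelihood of $(B_l)$ is at least $(1-1/M)^M\ge1/4$ times its value at $p$. Hence the law of $(B_l)$ under $p$ is at most $4M^C$ times its marginal law.

Let $\bar Y=(Y_B/m_B)_B$. Hoeffding's inequality gives $P_u(|\bar Y-Wu|>M^{-1/4}/2)\le Ce^{-c\sqrt M}$ for every $u$. The posterior probability of this event therefore has $P_p$-expectation at most $CM^Ce^{-c\sqrt M}$. Combine this with Hoeffding's inequality at $u=p$, and decrease $c$. \done

\pf{Lemma \ref{lem:int}}
Let $S_0$ be the zero set of $v^*$. Put $r(S)=\dim(V^*|_S)$, $t=1-\lambda/K$, and $y_i=(1-b_i)_+/t$ for $i\in S_0$. If $S\subset S_0$ and $S'=\{i\in S:b_i<1\}$ is nonempty, then $ty_S\le r(S')-\lambda\le t\,r(S)$. Choose a bounded $\mathcal U$ on which the coordinates outside $S_0$ stay away from zero. By Edmonds' theorem and the arithmetic--geometric mean inequality, at positive points of $\mathcal U$,
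\[
\prod_iv_i^{b_i-1}\le C\prod_{i\in S_0}v_i^{-ty_i}\le C\sum_{I\subset S_0:\,r(I)=|I|}\ \prod_{i\in I}v_i^{-t}.
\]
Each such $I$ extends to a set of coordinates that parametrizes $V^*$. These coordinates parametrize $w+V$ with bounded Jacobian for all $V$ near $V^*$. Thus each term has integral at most $C(1-t)^{-K}$. \done

\pf{Lemma \ref{lem:safe}}
Put $b=a+x+\eta\one$ and $\lambda=\min(1,\gamma+\eta)$. We may assume that $\lambda>0$ and $\ker W\ne\{0\}$. In a fiber that meets $\Theta$, let $q$ be the average of $K$ points maximizing the respective coordinates, so that $q_i\ge\mu_i/K>0$. The substitution $v_i=u_i/q_i$ maps the fiber onto the nonnegative part of $\one+V(q)$, where
\[
V(q)=\{(z_i/q_i)_i:z\in\ker W\}.
\]
This polytope lies in $[0,K]^K$ and contains the ball of radius $1/2$ about $\one$ in $\one+V(q)$. With integrals taken over it,
\[
E[u_i\mid Wu]=q_i\int v_i\prod_jv_j^{b_j-1}dv\Big/\int\prod_jv_j^{b_j-1}dv.
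\]
The numerator integral is at least $c$. It remains to bound the denominator by $C\lambda^{-K}$.

Let $V^*$ be the limit of $V(q)$ along any sequence of such points $q$. Pass to a subsequence along which all ratios $q_i/q_j$ converge in $[0,\infty]$. Group the cells into classes $H_1,H_2,\dots$ of the same order of magnitude, from largest to smallest. Put $T_k=H_1\cup\dots\cup H_k$ and $\epsilon_k=\min_{i\in H_k}q_i$.

Each $T_k$ is facial. Otherwise some $z\in\ker W$ is nonnegative off $T_k$ with $z_j>0$ for some $j\notin T_k$. For a small fixed $c$, the point $q+c\epsilon_kz$ then lies in the fiber, and its $j$th coordinate eventually exceeds $Kq_j\ge\mu_j$, which is impossible.

For $z\in V_{T_k}$, the vectors $(\epsilon_kz_i/q_i)_i$ converge to a vector that vanishes off $H_k$ and equals $z|_{H_k}$ up to fixed positive coordinate factors. So $V^*$ contains the direct sum of the spaces $V_{T_k}|_{H_k}$, rescaled by these factors. Their dimensions are $\dim V_{T_k}-\dim V_{T_{k-1}}$ and add up to $\dim\ker W$. Hence $V^*$ equals this sum.

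Now suppose that $v^*\in\one+V^*$ vanishes on $S\ne\emptyset$. Since $\one-v^*\in V^*$ is positive on $S$, each nonempty $S\cap H_k$ is erasable in $T_k$. Therefore
\[
\dim(V^*|_S)-\sum_{i\in S}(1-b_i)=\sum_k\gamma_b(T_k,S\cap H_k)\ge\lambda.
\]
The pairs $(V^*,v^*)$, with $V^*$ in the closure of $\{V(q)\}$ and $v^*\in(\one+V^*)\cap[0,K]^K$, form a compact set. Finitely many of the neighborhoods in Lemma \ref{lem:int} cover it, and the bound follows. \done

\pf{Lemma \ref{lem:collapse}}
Let $z\in V_T$ be positive on $S$. Since $z_\cdot=0$, we have $S\ne T$. For each $S'\subset T$, the condition $y|_{S'}\in V_T|_{S'}$ defines a subspace of the vectors $y$ that vanish off $T\setminus S$. Choose $u^*\in\bar\Theta$ with support $T\setminus S$ outside all those subspaces that are proper. Let $p=u^*+tz$, where $t>0$ is such that $p$ is positive on $T$.

Suppose that $v\in\F(p)$ vanishes on a nonempty set $S'\subset T$. Then $u^*|_{S'}=(u^*-v)|_{S'}\in V_T|_{S'}$. By the choice of $u^*$, the space $V_T|_{S'}$ contains all unit vectors indexed by $S'\setminus S$, so
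\[
\gamma_b(T,S')=b_{S'\setminus S}+\gamma_b(T,S'\cap S).
\]
This is positive unless $S'\supset S$. Fix $i\in S$ and let $b^+$ be $b$ with $b_i$ increased by one. Since
\[
\gamma_{b^+}(T,S)\ge\gamma_b(T,S\setminus\{i\})+b_i>0,
\]
we have $\gamma_{b^+}(T,S')>0$ in all cases.

Condition on $Wu$, with $|Wu-Wp|\le\epsilon$, and on the coordinates of $u$ off $T$. Then $u|_T$ ranges over the nonnegative part $\mathcal Q$ of a translate of $V_T$, and the conditional mean of $u_i$ is
\[
\int_{\mathcal Q}\prod_{j\in T}v_j^{b^+_j-1}dv\Big/\int_{\mathcal Q}\prod_{j\in T}v_j^{b_j-1}dv.
\]
By \eqref{eq:hoff}, $\mathcal Q$ lies within $C\epsilon$ of the compact set $\F(p)$. Lemma \ref{lem:int} and a finite cover of $\F(p)$ show that the numerator is bounded for small $\epsilon$.

The translate has the form $u^*+w+V_T$ with $|w|\le C\epsilon$. Write $V_T=V_{T\setminus S}\oplus V'$ with $z\in V'$, so that $\dim V'=\dim(V_T|_S)$. Take an open cone about $z$ in $V'$ on which $y_j\ge c|y|$ for $j\in S$. Consider the points $u^*+w+y+y'$ with $y$ in this cone, $C'\epsilon\le|y|\le c'$, $y'\in V_{T\setminus S}$, and $|y'|\le c'$. For large $C'$ and small $c'$, their coordinates are of order $|y|$ on $S$ and of order one on $T\setminus S$, and they lie in $\mathcal Q$. In polar coordinates, the denominator is thus at least $c\int_{C'\epsilon}^{c'}t^{\gamma_b(T,S)-1}dt$. Averaging over the coordinates off $T$ gives the result. \done

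\pf{Theorem \ref{thm:rate}}
Let $g(u)=\prod_iu_i^\eta$ with $K\eta\le a_{\min}/2$ and $0\le\eta\le1$. We have $1/g\le\sum_iu_i^{-K\eta}$. Lemma \ref{lem:est} and the formula for beta moments give $\la1/g\ra\le CM^{K\eta}$, uniformly in $\eta$. Also $\la u_ig\ra=\la u_i\ra_\eta\la g\ra$ and $g\le1$. The Jensen and Cauchy--Schwarz inequalities now yield
\begin{equation}\label{eq:tilt}
\ph_i\ge cM^{-K\eta}\la u_i\ra_\eta,\qquad \ph_i^{\,2}\le CM^{K\eta}\la u_i\ra_\eta.
\end{equation}
Note also that the aggregated likelihood is a function of $Wu$, so it does not change conditional laws given $Wu$.

\smallskip
\emph{Upper bounds.} By Lemma \ref{lem:est}, the loss is always $O(\log M)$. Suppose that $\gamma\ge0$. Take $\eta=0$ if $\gamma>0$ and $\eta=1/\log M$ if $\gamma=0$, and put $\lambda=\min(1,\gamma+\eta)$.

By Lemma \ref{lem:conc}, outside an event of probability $Ce^{-c\sqrt M}$, the set $\{|Wu-Wp|\le M^{-1/4}\}$ has mass at least $1/2$ under $\la\cdot\ra_\eta$. On this set, $\mu_i(u)\ge p_i-C_1M^{-1/4}$ by \eqref{eq:hoff}. Lemma \ref{lem:safe} and \eqref{eq:tilt} then give $\ph_i\ge c\lambda^Kp_i$ whenever $p_i\ge2C_1M^{-1/4}$. The other cells and the exceptional event contribute at most $CM^{-1/4}\log M$ to the risk. Hence $R_M\le K\log(1/\lambda)+C$.

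\smallskip
\emph{Lower bounds.} For any $p$ and $S$ with $p_S<1$, Jensen's inequality gives
\begin{equation}\label{eq:low}
E_p[L(\ph,p)]\ge-\log K+(1-p_S)^N\sum_{i\in S}p_i\log\frac1{E_p[\ph_i\mid X_S=0]}.
\end{equation}
Nonempty subsets of an erasable set are erasable. If $\gamma=0$, choose a facial $T$ and an erasable $S$ that is minimal subject to $\gamma_a(T,S)=0$, and take $p$ from Lemma \ref{lem:collapse}. That lemma applies with $b=\al$ for each of the finitely many values of $X$ with $X_S=0$. Together with Lemma \ref{lem:conc}, it gives $E_p[\ph_i\mid X_S=0]\le C/\log M$ for $i\in S$. Thus $R_M\ge c\log\log M$ for large $M$.

If $\gamma<0$, choose $S$ minimal subject to $\gamma_a(T,S)<0$, and write $\nu=-\gamma_a(T,S)$. Let $K\eta=\min(\nu/16,a_{\min}/2)$. When $X_S=0$, the vector $b=\al+\eta\one$ satisfies the assumptions of Lemma \ref{lem:collapse}, with $\gamma_b(T,S)\le-\nu/2$. Hence $E_p[\la u_i\ra_\eta\mid X_S=0]\le CM^{-\nu/8}$ for $i\in S$. By \eqref{eq:tilt}, $E_p[\ph_i\mid X_S=0]\le CM^{-\nu/32}$, and \eqref{eq:low} gives $R_M\ge c\log M$ for large $M$. \done

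\pf{Theorem \ref{thm:tables}}
(i) Every fiber contains the product of its margins, so facial sets are subtables. Conversely, a table with zero margins that is nonnegative off a subtable vanishes off it.

Let $S$ be erasable in a subtable $T$. View $T\setminus S$ as a bipartite graph on the rows and columns of $T$, and let $k$ be its number of components. The rank of the incidence matrix of a bipartite graph is the number of vertices minus the number of components. Therefore
\[
\dim(V_T|_S)=\dim V_T-\dim V_{T\setminus S}=|S|-(k-1),\qquad\gamma_a(T,S)=a_S-(k-1).
\]
An erasable set contains no whole row or column of $T$, so each component has a row and a column. Each pair of components thus supplies two cells of $S$ in different rows and columns, and different pairs supply different cells. If $t$ is the minimum in the statement, it follows that $a_S\ge\binom k2t\ge(k-1)t$. Since also $a_S>0$, we get $\gamma>0$ if $t>1$ and $\gamma\ge0$ if $t=1$. Finally, a diagonal of a $2\times2$ subtable is erasable in it, so $\gamma\le t-1$.

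(ii) Here $\ker W$ is spanned by the vector with entries $\pm1$ according to the parity of the cell. Erasable sets exist only when $T$ is the whole table, and they are the nonempty subsets of a parity class. For these, $\gamma_a(T,S)=1-|S|(1-s)$ with $1\le|S|\le2^{d-1}$.

(iii) If $s\ge1$, then $\gamma\ge1$. If $s<1$, apply (ii) with $d$ large. \done

\pf{Lemma \ref{lem:dec}}
Lemma \ref{lem:est} can be rewritten as
\begin{equation}\label{eq:basic}
A\Big(\frac{\pt_i}{\ph_i}-1\Big)=M-\sum_{l:\,i\in B_l}\frac1{\ph^{\,l}_{B_l}}+\frac{\kappa_i}{\ph_i}.
\end{equation}
Since $\ph^{\,l}$ is independent of $B_l$, we have $E_p[p_{B_l}/\ph^{\,l}_{B_l}]=1+E_p[\chi_l^2]$. Multiply \eqref{eq:basic} by $p_i$, sum over $i$, and use $\log s=s-1-\phi(s)$ to obtain the decomposition.

Let $U$ be the product of $u$ and an independent gamma variable with shape $A+M$ and scale one. Its posterior density is proportional to
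\begin{equation}\label{eq:lift}
e^{-U_\cdot}\prod_iU_i^{\al_i-1}\prod_lU_{B_l}.
\end{equation}
When $\al_i\ge2$, the derivative of \eqref{eq:lift} in $U_i$ integrates to zero. This gives
\[
(\al_i-1)\la1/u_i\ra+\sum_{l:\,i\in B_l}\la1/u_{B_l}\ra=A+M-1.
\]
As $\la1/u_{B_l}\ra=1/\ph^{\,l}_{B_l}$, comparison with \eqref{eq:basic} gives the equality in \eqref{eq:kappa}, and Jensen's inequality gives the bound. Finally, $\phi(s)-s/\al_i\ge\log(1-1/\al_i)\ge-1/(\al_i-1)$ for all $s>0$. Hence $\Delta_p\le\sum_ip_iE_p[1/(X_i+1)]\le K/(N+1)$. \done

\pf{Theorem \ref{thm:dom}}
We argue along sequences of problems in which $K$ is fixed and $\delta=a_{\min}^{-1/2}\to0$. All other quantities may vary. Put $\beta=N/A$, $\theta=M/A$, $\ab=Np+a$, and $\Lambda=\max_i\ab_i/\al_i\ge1$. Standard binomial bounds show that $\Lambda$ and $(\al_B-\ab_B)/\sqrt{\ab_B}$ are bounded in every $L^r$, $r<\infty$. Consequently $\ab_B/\al_B\to1$ in every $L^r$.

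For (ii), we have $\ab_B=Ap_B$, and Lemma \ref{lem:est} gives, as in Hamura (2022a),
\[
\Delta_p=\log(1+1/A)-\sum_{B\in\P_1}p_B^2E[\log(1+1/\al_B)].
\]
The expectation equals $1/\ab_B+\{\beta(1-p_B)-1/2+o(1)\}/\ab_B^2$. Thus $A^2\Delta_p=(|\P_1|-1)(1/2-\beta)+o(1)$, which proves (ii).

If (i) is false, there is a sequence with $\Delta_p\ge0$ along which $\beta$ has a limit greater than $1/2$. In particular, $Ap_i\le2\ab_i$. After passing to a subsequence, either $\theta\to0$ or $\theta$ is bounded away from zero. We derive a contradiction in each case.

\medskip
\noindent\emph{Case 1: $\theta\to0$.} Put $\pb=\ab/A$, $q_B=p_B/\pb_B\le2$, and
\[
D=\sum_Bm_B\pb_B(q_B-1)^2,\qquad\tau=\frac1A\sum_Bm_B(1-\pb_B),\qquad\sigma=\theta+D.
\]
Then $\tau=\sum_l(|\P_l|-1)/A\in[\theta,K\theta]$. We shall prove that
\begin{equation}\label{eq:three}
E[I_1]\ge D+\beta\tau-o(\sigma),\qquad E[I_2]\ge\tau/2-o(\sigma),\qquad E[I_3]\le\tau+o(\sigma).
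\end{equation}
These imply $-A\Delta_p\ge D+(\beta-1/2)\tau-o(\sigma)>0$, the desired contradiction.

\smallskip
\emph{Moment bounds.} Since $A\pb_B\ge\delta^{-2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:q}
\frac1A\sum_Bm_B|q_B-1|\le\delta\sqrt{K\theta D}=o(\sigma).
\end{equation}
Define
\[
\rho=\sum_B\frac{Y_B}{\al_B}\ge\theta,\qquad v=\sum_B\frac{|Y_B-m_Bp_B|}{\sqrt{\al_B}},\qquad\Xi=\sum_Bm_B\frac{(p_B-\pt_B)^2}{\pt_B}.
\]
From $m_Bp_B/\al_B\le2\Lambda\theta$ and the binomial moments,
\begin{equation}\label{eq:mom}
E[\rho+v^2\mid X]\le C\Lambda\theta,\qquad E[\rho^2+v^4\mid X]\le C\Lambda^2\theta(\theta+\delta^2).
\end{equation}
The variable $(p_B-\pt_B)^2$ has mean $(p_B-\pb_B)^2+\beta p_B(1-p_B)/A$, and its $L^2$ norm is at most $C\{(p_B-\pb_B)^2+\pb_B/A\}$. With \eqref{eq:q}, this gives
\begin{equation}\label{eq:xi}
E[\Xi]=D+\beta\tau+o(\sigma),\qquad E[\Lambda\Xi]=O(\sigma).
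\end{equation}

\smallskip
\emph{Pointwise bounds.} Work on $\G=\{\rho\le\rho_0\}$, where $\rho_0>0$ is a small constant depending only on $K$. Given the cells of the other observations, the $l$th lies in $i\in B_l$ with probability at most $(\al_i+Z_i)/\al_{B_l}$. Hence $\la Z_i\ra\le\rho(\al_i+\la Z_i\ra)$, and so $\la Z_i\ra\le2\rho\al_i$.

Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)). By \eqref{eq:lift}, the density of $U_i$ is therefore a log-concave multiple of the gamma density with shape $\al_i$ and the same mean. It exceeds that density only on an interval, so its variance is no larger. That is,
\[
\al_i+\la Z_i\ra+\Var(Z_i)=\Var(U_i)\le(\al_i+\la Z_i\ra)^2/\al_i,
\]
and $\Var(Z_i)\le4\rho\al_i$. The same bounds hold when $B_l$ is omitted. In particular, $\ph_i$ and $\ph^{\,l}_i$ both equal $\pt_i\{1+O(\rho)\}$.

Given $Z$, the $U_i$ are independent gamma variables. Let $B=B_l$ and compute moments under the posterior without $B_l$. Then
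\[
\frac{\ph_i}{\ph^{\,l}_i}=\frac{A+M-1}{A+M}\Big\{1+\frac{\Cov(U_i,U_B)}{E[U_i]E[U_B]}\Big\},\qquad
\frac{\Cov(U_i,U_B)}{E[U_i]E[U_B]}=\frac{1(i\in B)}{\al_B}+O\Big(\frac\rho{\sqrt{\al_i\al_B}}\Big).
\]
Since $1/\al_{B_l}\le\rho$ and $\theta\le\rho$, we obtain
\begin{equation}\label{eq:loo}
1-\frac{\ph^{\,l}_i}{\ph_i}=\frac{1(i\in B_l)}{\al_{B_l}}-\frac1A+O\Big(\frac\rho{\sqrt{\al_i\al_{B_l}}}\Big),
\end{equation}
and hence
\begin{equation}\label{eq:k}
\frac{\kappa_i}{\ph_i}=\sum_{B\ni i}\frac{Y_B(1-\pt_B)}{A\pt_B^2}+O\Big(\frac{A\rho^2}{\al_i}\Big)=O\Big(\frac{A\rho}{\al_i}\Big).
\end{equation}
Put $y_i=\pt_i/\ph_i-1$ and $h=\max_i\sqrt{\al_i}|y_i|$. By \eqref{eq:loo}, for all $l$ and $B$,
\begin{equation}\label{eq:close}
|\ph^{\,l}_B-\pt_B|\le C(h+\delta)\sqrt{\al_B}/A.
\end{equation}
Substituting \eqref{eq:k} and \eqref{eq:close} into \eqref{eq:basic} gives
\[
y_i=\sum_{B\ni i}\frac{m_B\pt_B-Y_B}{\al_B}+O\Big(\frac{\rho(1+h)}{\sqrt{\al_i}}\Big).
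\]
Let $y_i^0=\sum_{B\ni i}(m_Bp_B-Y_B)/\al_B$. Then $\sqrt{\al_i}|y_i^0|\le v$ and $\sqrt{\al_i}|y_i-y^0_i|\le\sqrt{\theta\Xi}+C\rho(1+h)$. For small $\rho_0$, using $\rho v^2\le\rho^2+v^4$, we conclude that
\begin{equation}\label{eq:y}
h^2\le C(v^2+\theta\Xi+\rho^2),\qquad\al_i(y_i-y_i^0)^2\le C(\theta\Xi+\rho^2+v^4).
\end{equation}

\smallskip
\emph{Proof of \eqref{eq:three}.} Off $\G$, Lemma \ref{lem:est} and \eqref{eq:kappa} give $\kappa_i/\ph_i\le2A/\al_i\le CA\rho^2/\al_i$. So the first expression in \eqref{eq:k} is an upper bound everywhere. By \eqref{eq:mom} and \eqref{eq:q},
\[
E[I_3]\le\frac1A\sum_Bm_Bq_B^2(1-\pb_B)+o(\theta)=\tau+o(\sigma).
\]

Let $w=(1-C_2\rho)_+$ with $C_2\ge1/\rho_0$ large. Then $w$ vanishes off $\G$. As $y_i=O(\rho)$ on $\G$, we have $2I_2\ge wA\sum_ip_iy_i^2$. By the independence of the $Y_B$ with $B\ni i$,
\[
E\Big[A\sum_ip_i(y_i^0)^2\Big]=A\sum_Bm_Bp_B^2(1-p_B)E[\al_B^{-2}]=\tau+o(\sigma).
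\]
Inserting the factor $w$ changes this by at most $CE[\Lambda\rho v^2]=o(\theta)$. Moreover, $E[wA\sum_ip_i(y_i-y_i^0)^2]=o(\sigma)$ by \eqref{eq:y}, \eqref{eq:mom}, and \eqref{eq:xi}. The triangle inequality in $L^2$ gives the bound for $E[I_2]$.

Similarly, $I_1\ge w\sum_l\sum_{B\in\P_l}(p_B-\ph^{\,l}_B)^2/\pt_B$. We have $E[(1-w)\Xi]\le C\theta E[\Lambda\Xi]=o(\sigma)$. By \eqref{eq:close} and \eqref{eq:y},
\[
E\Big[w\sum_l\sum_{B\in\P_l}\frac{(\ph^{\,l}_B-\pt_B)^2}{\pt_B}\Big]\le C\theta E[v^2+\theta\Xi+\rho^2+\delta^2]=o(\sigma).
\]
The triangle inequality and \eqref{eq:xi} give the bound for $E[I_1]$. This completes Case 1.

\medskip
\noindent\emph{Case 2: $\theta$ is bounded away from zero.} Let $\ub$ maximize $\sum_i\ab_i\log u_i+\sum_Bm_Bp_B\log u_B$ over $\Theta$, and now put $q_B=p_B/\ub_B$. The stationarity condition is
\begin{equation}\label{eq:stat}
\ab_i/\ub_i+\sum_{B\ni i}m_Bq_B=A+M.
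\end{equation}
Choose affine coordinates $t\in\mathbb R^{K-1}$ on the simplex, with $u_B=\ub_B(1+f_B^\top t)$ for all $B\neq\emptyset$, normalized so that
\[
G^\top G+J=I,\qquad J=\sum_Bm_Bp_Bf_Bf_B^\top,
\]
where $G$ is the $K\times(K-1)$ matrix with rows $\sqrt{\ab_i}f_i^\top$. Then $|f_i|\le\ab_i^{-1/2}$. Each $f_B$ is a convex combination of the $f_i$, so $|f_B|\le\delta$. Also,
\begin{equation}\label{eq:zero}
\sum_{B\in\P_l}\ub_Bf_B=0,\qquad\sum_i\ab_if_i+\sum_Bm_Bp_Bf_B=0.
\end{equation}

\smallskip
\emph{Normal approximation.} Put $\zeta_i=(X_i-Np_i)/\sqrt{\ab_i}$, $\xi_0=\sum_B(Y_B-m_Bp_B)f_B$, and $\xi=G^\top\zeta+\xi_0$. These have bounded second moments. Up to a constant, the log posterior density is
\[
\ell(t)=\sum_i(\al_i-1)\log(1+f_i^\top t)+\sum_BY_B\log(1+f_B^\top t).
\]
By \eqref{eq:zero}, its gradient at zero is $\xi+O(\delta)$. Its Hessian at zero is $-I+o_P(1)$, since $\al_i|f_i|^2$ and $Y_B|f_B|^2$ have variances at most $\delta^2$. On compact sets the cubic remainder is $O_P(\delta)$. Hence $\ell(t)=\xi^\top t-|t|^2/2+o_P(1)$, uniformly on compact sets.

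Concavity then gives a bound $\ell(t)\le C-|t|$ for all $t$, with probability as close to one as desired when $C$ is large. It follows that $t$ has posterior mean $\xi+o_P(1)$ and posterior covariance $I+o_P(1)$. The same holds if one $\al_i$ or one positive $Y_B$ is lowered by one. There are boundedly many such modifications, so this applies uniformly in $l$ to the posteriors without $B_l$.

\smallskip
\emph{The three terms.} Put $s_i=\ab_i/(A\ub_i)$ and $\omega_i=Ap_i/\ab_i\le2$, and
\[
D_1=\sum_Bm_B\ub_B(q_B-1)^2,\qquad D_2=A\sum_ip_i\phi(s_i),\qquad J'=\sum_Bm_B\ub_Bf_Bf_B^\top.
\]
The trace norm of $J-J'$ is at most $\delta(D_1\tr J')^{1/2}$, whence $\tr J'\le2K+\delta^2D_1$. The normal approximation gives
\begin{equation}\label{eq:I1}
I_1=\{1+o_P(1)\}\sum_l\sum_{B\in\P_l}\ub_B(q_B-1-f_B^\top t^l)^2,\qquad\max_l|t^l-\xi|=o_P(1).
\end{equation}
It also gives $\pt_i/\ph_i=s_i[1+\{\psi_i+o_P(1)\}/\sqrt{\ab_i}]$, where $\psi=\zeta-G\xi$. Since $\phi(sy)=\phi(s)+(s-1)(y-1)+\phi(y)$,
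\begin{equation}\label{eq:I2}
I_2=D_2+\sum_id_i\{\psi_i+o_P(1)\}+\frac12\sum_i\omega_i\psi_i^2+o_P(1),\qquad d_i=\frac{Ap_i(s_i-1)}{\sqrt{\ab_i}}.
\end{equation}
Here $|d_i|\le C(\sqrt{D_2}+\delta D_2)$, because $|s-1|\le C\{\sqrt{\phi(s)}+\phi(s)\}$. Moreover, \eqref{eq:kappa} and the inequality $\phi(s)/2-s/\al_i\ge-1/(\al_i-2)$ show that
\begin{equation}\label{eq:env}
I_1+I_2-I_3\ge I_1+I_2/2-C\Lambda.
\end{equation}
If $D_1+D_2\to\infty$ along a subsequence, then $I_1+I_2\to\infty$ in probability, and \eqref{eq:env} contradicts $\Delta_p\ge0$.

So $D_1$ and $D_2$ are bounded. Then $J-J'\to0$ and $q_i-\omega_i=d_i/\sqrt{\ab_i}\to0$. The quantity $\ph_i\la1/u_i\ra-1$ is the squared coefficient of variation of $u_i$ under the posterior with $\al_i$ lowered by one. Thus \eqref{eq:kappa} gives
\begin{equation}\label{eq:I3}
I_3=\tr\{\Omega(I-GG^\top)\}-1+o_P(1),\qquad\Omega={\rm diag}(\omega_i).
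\end{equation}

\smallskip
\emph{The limit.} Let $e_i=\sqrt{\ab_i/A}$ and $\pi=\Omega e$. Then $|e|=1$, $e^\top\pi=1$, $e^\top\zeta=0$, and $\Cov(\zeta)=\beta(\Omega-\pi\pi^\top)$. By \eqref{eq:zero},
\[
|G^\top e|\le(D_1\tr J'/A)^{1/2}\to0,\qquad
\|\Cov(\xi_0)-J\|\le\sum_l\Big|\sum_{B\in\P_l}\ub_B(q_B-1)f_B\Big|^2\le\delta^2D_1\to0.
\]
Let $\sqrt A\,t_0$ be the coordinate vector of $p$. Then $Gt_0=\pi-e+o(1)$ and $t_0^\top Jt_0\le CD_1/A\to0$. In particular, $t_0$ is bounded.

Pass to a subsequence along which all these bounded quantities converge, including the coefficients of the linear terms in \eqref{eq:I1} and \eqref{eq:I2}. We use the same symbols for the limits. The vectors $\zeta$ and $\xi_0$ are independent sums of independent centered terms of size $O(\delta)$, so they have independent centered normal limits.

Put $Q=I-GG^\top-ee^\top$. From $G^\top e=0$, $Gt_0=\pi-e$, and $Jt_0=0$, we get
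\[
Qe=Q\pi=0,\qquad QG=GJ,\qquad Q-Q^2=GJG^\top.
\]
Thus $Q$ and $Q-Q^2$ are nonnegative definite, $\tr Q=\tr J$, and $\tr Q^2=\tr J^2$. Also $\psi=Q\zeta-G\xi_0$. By \eqref{eq:I1}, \eqref{eq:I2}, and \eqref{eq:I3}, the limits in distribution of $I_1$, $I_2$, and $I_3$ have respective means
\[
D_1+\beta\tr\{\Omega(Q-Q^2)\}+\tr Q^2,\qquad D_2+\tfrac12\tr\{\Omega(\beta Q\Omega Q+Q-Q^2)\},\qquad\tr(\Omega Q).
\]
Fatou's lemma applies because of \eqref{eq:env} and the uniform integrability of $\Lambda$. Completing a square, we find
\begin{align*}
\liminf(-A\Delta_p)&\ge D_1+D_2+\Big(\beta-\frac12\Big)\tr\{\Omega(Q-Q^2)\}+\Big(1-\frac1{2\beta}\Big)\tr Q^2\\
&\quad+\frac1{2\beta}\tr\{(Q-\beta Q^{1/2}\Omega Q^{1/2})^2\}\\
&\ge\Big(1-\frac1{2\beta}\Big)\tr J^2.
\end{align*}

It remains to show that the limit $J$ is not zero. Return to the sequence. For $z=u-\ub$, the inequality $z_B^2/\ub_B\le\sum_{i\in B}z_i^2/\ub_i$ and \eqref{eq:stat} give $|t|^2\le(A+M)\sum_iz_i^2/\ub_i$. The choice $z_i=\ub_i\{1(i\in B)-\ub_B\}$ has $f_B^\top t=1-\ub_B$ and $\sum_iz_i^2/\ub_i=\ub_B(1-\ub_B)$. Therefore $\ub_B|f_B|^2\ge(1-\ub_B)/(A+M)$, and
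\[
\tr J'\ge\sum_l\frac{|\P_l|-1}{A+M}\ge\frac\theta{1+\theta}.
\]
This is bounded away from zero, so $\liminf(-A\Delta_p)>0$, contrary to $\Delta_p\ge0$. \done

\end{document}
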